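\documentclass[11pt]{article}
\usepackage{fullpage,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mtv}{\boldsymbol{\delta}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\nrm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\tv}[1]{\nrm{#1}_{\textup{\tiny\textsf{TV}}}}
\newcommand{\mathe}{\mathrm{e}}
\newcommand{\mathi}{\mathrm{i}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Pn}{P^\otimes_{1:n}}
\newcommand{\Qn}{Q^\otimes_{1:n}}

\title{A short proof of the tensorization bound\\ for the variational distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich showed that two product measures whose marginals are at total
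variation distances $\mtv=(\delta_1,\ldots,\delta_n)$ satisfy
$\tv{\Pn-\Qn}\ge c\min\set{1,\nrm{\mtv}_2}$ with $c>0.1798$.
We prove this in a few lines, and with $c>0.29$, by writing down a bounded
function whose means under the two measures are exactly
$\mathe^{\mathi\theta}$ and $\mathe^{-\mathi\theta}$.
The argument applies directly to arbitrary marginals. It needs no
symmetrization, no Khintchine-type inequality and no remainder estimates.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ independent observations is of some small use in
telling two hypotheses apart. How useful must they be together? This amounts to
bounding the total variation (TV) distance between two product measures from
below, given the distances between their marginals. The exact distance is
$\#$P-hard to compute \citep{bgm23}, but \citet{kon25} showed that the marginal
distances always accumulate at least like a Euclidean norm. The purpose of this
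note is to give a direct and elementary proof of his theorem.

As in that paper, the distributions live on finite sets. The end of
Section~\ref{sec:proofs} explains why the same proof covers arbitrary
measurable spaces.

\paragraph{Notation.}
Given distributions $P,Q$ on a finite set $\Omega$ and a function
$f:\Omega\to\CC$, put
\[
\tv{P-Q}=\frac12\sum_{\omega\in\Omega}\abs{P(\omega)-Q(\omega)},
\qquad
\E_Pf=\sum_{\omega\in\Omega}P(\omega)f(\omega),
\qquad
\nrm{f}_\infty=\max_{\omega\in\Omega}\abs{f(\omega)}.
\]
Coordinates are indexed by $j\in[n]=\set{1,\ldots,n}$, and $\mathi$ is the
imaginary unit. For distributions $P_j,Q_j$ on $\Omega_j$, the two product
measures are $\Pn=P_1\otimes\cdots\otimes P_n$ and
$\Qn=Q_1\otimes\cdots\otimes Q_n$, and the marginal TV sequence is
$\mtv=(\delta_1,\ldots,\delta_n)$ with $\delta_j=\tv{P_j-Q_j}$.
By the {\em symmetric case} we mean that of Bernoulli marginals
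$P_j=\Ber(p_j)$ and $Q_j=\Ber(1-p_j)$.

\medskip
The standard estimates place $\tv{\Pn-\Qn}$ between $\nrm{\mtv}_\infty$ and
$\nrm{\mtv}_1$. The following stronger lower bound is Theorem~1 of
\citet{kon25}, with its constant raised from $0.1798$ to $0.29$.

\begin{theorem}
\label{thm:main}
For every $n\ge1$ and all distributions $P_j,Q_j$ on $\Omega_j$, $j\in[n]$,
\[
\tv{\Pn-\Qn}\;\ge\;c\min\set{1,\nrm{\mtv}_2},
\qquad\text{where}\quad
c=\frac{\sin(1/2)}{\sqrt{\mathe}}>0.29 .
\]
\end{theorem}

The idea is to give each coordinate a complex factor whose mean is a rotation by
an angle proportional to $\delta_j^2$, in one direction under $P_j$ and in the
other under $Q_j$. When the factors are multiplied, the angles add. The product
stays bounded because each factor fluctuates only in the imaginary direction,
which affects its modulus only to second order.

\paragraph{Open problem.}
We do not know the best constant in Theorem~\ref{thm:main}. It is at most
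$2\Phi(1)-1\approx0.683$, where $\Phi$ is the standard normal distribution
function: by the central limit theorem, this is the limiting distance in the
symmetric case with $\delta_j=n^{-1/2}$. Does the theorem hold with this value?

\paragraph{Related work.}
The proof of \citet{kon25} passes to Bernoulli marginals by data processing, and
then to the symmetric case by a Markov kernel due to T.~Steinke. It bounds the
distance below by the expectation of a concave function of the modulus of a
Rademacher sum. This is estimated by a comparison lemma of G.~Lowther, which in
turn rests on the Khintchine inequality with its sharp constant.

\citet[Corollary~3.1]{akvz26} recover the bound, with an unspecified constant,
from their two-sided characterization of the distance between product measures.
They linearize the difference of the densities, apply the
Marcinkiewicz--Zygmund inequality to the linear term, bound the remainder, and
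treat the regime of large variance separately through the Hellinger affinity.

The closest argument to ours is that of \citet[Theorem~3.1]{smi26}, who proves
the symmetric case, also with an unspecified constant, on the way to a two-sided
estimate for Bernoulli products. He tests against
$\exp(\mathi t\sum_j\delta_jz_j)$, where $z_j=\pm1$ are the suitably oriented
coordinates. Symmetry makes the two means complex conjugates, and their modulus
and argument are estimated by Taylor expansion of a complex logarithm. The use
of a complex product with conjugate means, and the scale at which we choose $t$,
thus already appear in his paper. In the symmetric case our test function is his
up to normalization and a change of frequencies. What is new here is that we
prescribe the two means of each factor and allow its modulus to vary. The means
are then conjugate for {\em every} pair of marginals, which removes the
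reductions to the Bernoulli and symmetric cases. They are also known exactly,
which removes the expansion and yields an explicit constant.

The way we bound the product is classical. The estimate
$\abs{\prod_j(1+\mathi a_j)}\le\exp(\frac12\sum_ja_j^2)$ for real $a_j$ underlies
the imaginary Riesz products of \citet{sz47}, which give a well-known proof of
the $L^1$ Khintchine inequality by duality; see \citet{blei14} for an account of
these products. None of the results cited above is used in the proof.

\section{Proofs}
\label{sec:proofs}

\subsection{A test function for one coordinate}

\begin{lemma}
\label{lem:rot}
Let $P,Q$ be distributions on $\Omega$, let $\delta=\tv{P-Q}$, and let $t\in\R$.
There is a function $f:\Omega\to\CC$ such that
\[
\E_Pf=\mathe^{\mathi t\delta^2},
\qquad
\E_Qf=\mathe^{-\mathi t\delta^2},
\qquad
\nrm{f}_\infty\le\mathe^{2t^2\delta^2}.
\]
\end{lemma}

\begin{proof}
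If $\delta=0$, take $f=1$. Otherwise, let
$A=\set{\omega:P(\omega)>Q(\omega)}$, so that $P(A)-Q(A)=\delta$, and define
\[
h=\frac{2\cdot\mathbf{1}_A-P(A)-Q(A)}{\delta},
\qquad
f=\cos(t\delta^2)+\mathi\,h\sin(t\delta^2).
\]
Since $\E_Ph=1$ and $\E_Qh=-1$, the means of $f$ are as claimed.
Since $h$ is real and $\abs{h}\le2/\delta$,
\[
\abs{f}^2
\;=\;\cos^2(t\delta^2)+h^2\sin^2(t\delta^2)
\;\le\;1+\frac{4}{\delta^2}\,(t\delta^2)^2
\;\le\;\mathe^{4t^2\delta^2}.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $P=\Pn$, $Q=\Qn$ and $r=\nrm{\mtv}_2$; we may assume that $r>0$.
Put $s=\min\set{1,r}$ and $t=s/(2r^2)$.
Let $f_j$ be the function that Lemma~\ref{lem:rot} provides for $P_j,Q_j$ and
this $t$, and let $F(\omega)=\prod_{j=1}^nf_j(\omega_j)$.
The means multiply by independence, so
\[
\E_PF=\mathe^{\mathi tr^2}=\mathe^{\mathi s/2},
\qquad
\E_QF=\mathe^{-\mathi s/2},
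\qquad
\nrm{F}_\infty\le\mathe^{2t^2r^2}=\mathe^{s^2/(2r^2)}\le\sqrt{\mathe}.
\]
Therefore
\[
2\sin(s/2)
\;=\;\abs{\E_PF-\E_QF}
\;\le\;\sum_\omega\abs{F(\omega)}\abs{P(\omega)-Q(\omega)}
\;\le\;2\sqrt{\mathe}\,\tv{P-Q}.
\]
The sine is concave on $[0,\frac12]$, so $\sin(s/2)\ge s\sin(1/2)$ and hence
$\tv{P-Q}\ge cs$. Finally, $\sin\frac12\ge\frac12-\frac1{48}$ and
$\sqrt{\mathe}<1.65$ give $c>0.29$. \qed

\paragraph{Remark.}
On general measurable spaces, take $A$ in Lemma~\ref{lem:rot} to be the positive
set of a Hahn decomposition of $P-Q$, and read the sum in the last display as
$\int\abs{F}\,\mathrm{d}\abs{P-Q}$. Nothing else changes.

\end{document}
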